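\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal Control of Stochastic Recursive Utilities with an Unobservable Regime: Dynamic Programming without a Reference Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of a Markov regime-switching recursive utility when the state is observed and the regime is not. The drift, the diffusion coefficient and the jumps at switching times may all depend on the state, the control and the hidden regime, and the noise may be degenerate. The laws of the observation under different regimes can then be mutually singular. We assume bounded Lipschitz coefficients and a Lipschitz generator satisfying the comparison condition, and we use piecewise constant feedback strategies. We characterize the value by finite-dimensional Hamilton--Jacobi--Bellman equations in which a vector of promised costs replaces the filter. The value is the Legendre transform of a function which is both the decreasing limit of the unique viscosity solutions of explicit penalized equations and the largest subsolution of the limiting inequality. It can be discontinuous. We also give a necessary and sufficient condition on the dynamics under which observing the regime, or a given function of it, is worthless for every cost.
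\end{abstract}

\section{Introduction}

In a regime-switching model the coefficients of a system follow a finite-state Markov chain. Such models are common in finance, where the performance is often a recursive utility, that is, the initial value of a backward stochastic differential equation (BSDE) \cite{DE,EPQ}. Hu \cite{Hu} extended Peng's global maximum principle \cite{Peng} to such costs. Zhang and Li \cite{ZL} considered the regime-switching model in which the control and the regime enter the drift, the diffusion coefficient and the jump of the state at each switch; see \cite{MMT} for the effect of controlled jumps on maximum principles. In these works the controller has full information. The last problem raised in \cite{ZL} is to treat an unobservable regime, and this is our subject.

The classical approach to partial observation passes to a reference probability under which the observation is a fixed noise. One then controls the filter \cite{Won,FP}. Viscosity theories for the resulting Hamilton--Jacobi--Bellman (HJB) equations are given in \cite{BCFP,CKW} and, for hidden Markov chains, in the recent papers \cite{CF,FPR}. In all of these the hidden signal enters the drift of the observation, but not its diffusion coefficient. Calvia \cite{Cal} treats noise-free observation of a pure jump process. Observation noise that depends on the signal has been studied for filtering, without control \cite{JL,CKX,KLS}.

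The model of \cite{ZL} has no reference probability in general. The quadratic variation of the state, its drift in directions without noise, and the sizes of its jumps all carry exact information about the regime. Which regimes they distinguish changes with the state and with the control. Moreover, a spike variation of arbitrarily short duration can reveal the regime, so the information depends discontinuously on the control. To our knowledge, no HJB characterization of the value is available for such a model, even for additive costs.

We obtain the following results for bounded Lipschitz coefficients, a Lipschitz generator satisfying the comparison condition, and piecewise constant strategies. No ellipticity, convexity or structural condition is imposed.
\begin{itemize}
\item Theorem \ref{main} characterizes the value. The new state variable is a vector $y$ of promised costs, one for each regime. The new control is a function $\eta$ which revises $y$ according to the observed displacement of the state. The gradient of $\eta$ at zero uses the information in the drift, its Hessian uses the quadratic variation, and its other values use the jumps. Bounding $\eta$ gives well-posed equations. Their solutions decrease to a function $w$, the largest subsolution of the limiting inequality, and the value is the Legendre transform of $w$.
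\item Theorem \ref{free} gives a necessary and sufficient condition for the observation of a given function of the regime to be worthless for all costs. For instance, suppose that at each state any two regimes have different diffusion matrices for at least one action, however unfavourable that action is. Then the value equals the full-information value.
\end{itemize}
The value can be discontinuous (Example \ref{disc}), so the passage to the limit cannot be replaced by a theory of continuous solutions. We do not claim uniqueness for the limiting inequality.

Several ideas are borrowed. Vectors of costs indexed by the hidden state go back to Smallwood and Sondik \cite{SS}. They appear as state variables in games with asymmetric information \cite{DM,Car} and in contract theory \cite{FPh}. Describing attainable sets by a level-set equation comes from stochastic target problems \cite{ST}; see \cite{KMZ,IZ} for BSDEs under full information. Controlling a Hessian recalls second-order BSDEs \cite{CSTV}. We also use the covering argument of \cite{BT} and the shaking of coefficients of \cite{Kry}. Theorem \ref{free} builds on the classical criteria for singularity of diffusion laws \cite{LS}. It has an analogue in the fact that invariant regions of parabolic systems with unequal diffusion coefficients are rectangles \cite{CCS}.

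The paper is organized as follows. Section \ref{s2} formulates the problem. Section \ref{s3} derives the HJB characterization, and Section \ref{s4} determines when the regime is worth observing. Section \ref{s5} concludes, and a technical lemma is proved in the Appendix.

\section{Preliminaries}\label{s2}

Let $S=\{1,\dots,D\}$, let $\Delta\subset\R^D$ be the simplex of probability vectors, and let $\one=(1,\dots,1)$. Inequalities between vectors are componentwise. We write $X[\xi]=\xi^\top X\xi$, and $K$ denotes a generic constant.

Let $\alpha$ be a Markov chain on $S$ with rates $\lambda_{ij}>0$, $i\ne j$, and let $W$ be an independent $d$-dimensional Brownian motion. We use their augmented filtration. Under $\PP_i$ the chain starts from $i$. The process $\Phi_j$ counts the jumps of $\alpha$ into $j$, and $\tilde\Phi_j$ is its compensated version. Fix $T>0$. For a horizon $\tau\in[0,T)$ and a predictable control $u$ with values in $U$, consider
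\begin{align}
\dd x(t)&=b(x(t),u(t),\alpha(t))\,\dd t+\sigma(x(t),u(t),\alpha(t))\,\dd W(t)+\sum_j\gamma^j(x(t-),u(t),\alpha(t-))\,\dd\Phi_j(t),\label{sde}\\
-\dd Y(t)&=f(x(t),Y(t),Z(t),\kappa(t),u(t),\alpha(t))\,\dd t-Z(t)\,\dd W(t)-\sum_j\kappa_j(t)\,\dd\tilde\Phi_j(t),\label{bsde}
\end{align}
with $x(0)=x\in\R^L$ and $Y(\tau)=g(x(\tau),\alpha(\tau))$. The cost is $Y(0)$. This is the model of \cite{ZL}, with the compensator of the jumps of $x$ included in $b$. Since $\sigma$ may be degenerate, time and noisy sensors can be added as coordinates of $x$.

We write the regime as a subscript and put $a_i=\sigma_i\sigma_i^\top$. The generator $f_i$ depends on $\kappa=(\kappa_j)_{j\ne i}$, and we set
\[
F_i(x,r,z,\kappa,u)=f_i(x,r,z,\kappa,u)+\sum_{j\ne i}\lambda_{ij}\kappa_j .
\]
Throughout the paper we assume the following.
\begin{description}
\item[(A1)] $U$ is a compact metric space with at least two points. The functions $b,\sigma,\gamma^j,g$ are bounded and continuous, and Lipschitz in $x$ uniformly in $u$.
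\item[(A2)] The function $f_i$ is continuous, and Lipschitz in $(x,r,z,\kappa)$ uniformly in $u$. Moreover $f_i(x,0,0,0,u)$ is bounded, and $F_i$ is nondecreasing in each $\kappa_j$.
\end{description}
The last condition is the usual one for the comparison theorem. It gives a constant $M$ such that $|Y|\le M$ and $|\kappa_j|\le2M$ for every control. Truncating the arguments $r$ and $\kappa_j$ of $F_i$ at these levels changes no cost. We do this once and for all, so that $|F_i|\le K(1+|z|)$.

The controller observes only $x$. A \emph{strategy} $\nu$ consists of a deterministic grid $0=t_0<\dots<t_N=\tau$ and Borel maps $\nu_k$ such that
\[
u(t)=\nu_k\big(x|_{[0,t_k]}\big),\qquad t\in(t_k,t_{k+1}].
\]
Let $J_i(\tau,x,\nu)$ be its cost under $\PP_i$, and let $J=(J_1,\dots,J_D)$. For a prior $\pi\in\Delta$ and $y\in\R^D$, define
\[
V(\tau,x,\pi)=\inf_\nu\pi\cdot J(\tau,x,\nu),\qquad
w(\tau,x,y)=\inf_\nu\max_i\big(J_i(\tau,x,\nu)-y_i\big).
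\]
The function $V$ is the value of our problem. Since $\pi\cdot J\le\pi\cdot y+\max_i(J_i-y_i)$, with equality at $y=J$,
\begin{equation}\label{leg}
V(\tau,x,\pi)=\inf_{y\in\R^D}\{\pi\cdot y+w(\tau,x,y)\}.
\end{equation}
Also, $w(\tau,x,0)$ is the minimax value with respect to the initial regime. We have $w(0,x,y)=\bar g(x,y):=\max_i(g_i(x)-y_i)$, and $v=w$ satisfies
\begin{equation}\label{M}
v(\tau,x,y)\le v(\tau,x,y')+\max_i(y_i'-y_i).\tag{M}
\end{equation}
A function with property \eqref{M} is nonincreasing and Lipschitz in $y$, and $v(\tau,x,y+s\one)=v(\tau,x,y)-s$.

For a bounded Borel $\varphi:\R^L\to\R^D$ and $u\in U$, let $(G^u_h\varphi)_i(x)$ be the cost under $\PP_i$ of the constant control $u$, with horizon $h$ and terminal value $\varphi_{\alpha(h)}(x(h))$. Put
\begin{align*}
H_i(x,u,p,P)&=b_i(x,u)\cdot p+\tfrac12\tr(a_i(x,u)P),\\
\mathbb G_i(x,u,r,p,P,(r_j))&=H_i(x,u,p,P)+F_i\big(x,r,\sigma_i(x,u)^\top p,(r_j-r)_{j\ne i},u\big),\\
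(\mathcal G^u\varphi)_i(x)&=\mathbb G_i\big(x,u,\varphi_i(x),\nabla\varphi_i(x),\nabla^2\varphi_i(x),(\varphi_j(x+\gamma_i^j(x,u)))_{j\ne i}\big).
\end{align*}
Let $K_0$ be a Lipschitz constant of the $F_i$ in $r$, and let $K_1=K_0+1$. By (A2),
\begin{equation}\label{mon}
\mathbb G_i(x,u,r+m,p,P,(r_j'))\le\mathbb G_i(x,u,r,p,P,(r_j))+K_0m
\quad\text{if } m\ge0,\ r_j'\le r_j+m .
\end{equation}

We use the following standard consequences of It\^o's formula, the $L^2$ estimates and the comparison theorem; see \cite{BBP,CE,QS}.
\begin{description}
\item[(P1)] If controls converge in $\dd t\times\PP_i$-measure, then the states converge uniformly in probability and the costs converge. The cost is nondecreasing in the terminal value, and Lipschitz in it for the $L^2$ norm.
\item[(P2)] For every control and every stopping time $\varsigma\le\varepsilon$, we have $|Y(0)-\E Y(\varsigma)|\le K\sqrt\varepsilon$. Shortening the horizon by $\varepsilon$ changes the cost by at most $K\sqrt\varepsilon$.
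\item[(P3)] At a grid time $t$ of a strategy, $Y(t)$ is the $\alpha(t)$-th component of the cost vector of the continuation strategy. This vector is a Borel function of the observed past.
\item[(P4)] We have $G_h^u\varphi=\varphi+h\mathcal G^u\varphi+O(h^{3/2})$, uniformly over bounded $\varphi$ with given bounds on $\varphi$, $\nabla\varphi$, $\nabla^2\varphi$ and the Lipschitz constant of $\nabla^2\varphi$. If $\varphi$ is bounded and Lipschitz, then $\phi(h,x)=G^u_h\varphi(x)$ is Lipschitz in $x$ and $\frac12$-H\"older in $h$ on bounded time intervals. It is a viscosity solution of $\partial_h\phi=\mathcal G^u\phi$, with the nonlocal terms evaluated on $\phi$ itself.
\end{description}

A strategy is \emph{sampled} if each $\nu_k$ takes finitely many values and depends only on $x(t_0),\dots,x(t_k)$.

\begin{lemma}\label{samp}
For fixed $(\tau,x)$, every cost vector $J(\tau,x,\nu)$ is a limit of cost vectors of sampled strategies.
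\end{lemma}

\begin{proof}
Work under $D^{-1}\sum_i\PP_i$. Suppose that sampled strategies have been found whose controls converge in measure on $(0,t_k]$ to that of $\nu$. Their states $x^n$ then converge to $x$ on $[0,t_k]$. The variable $\nu_k(x|_{[0,t_k]})$ is a limit in probability of variables $\chi_l(x(s_1),\dots,x(s_r))$ with $s_1,\dots,s_r\le t_k$. Here $\chi_l$ takes finitely many values and is continuous almost everywhere for the law of its argument. For fixed $l$, the variables $\chi_l(x^n(s_1),\dots,x^n(s_r))$ converge in probability to $\chi_l(x(s_1),\dots,x(s_r))$. A diagonal choice, with the sampling times added to the grid, extends the approximation to $(0,t_{k+1}]$. Conclude by induction and (P1).
\end{proof}

The next lemma is proved in the Appendix. It needs neither ellipticity nor convexity of $f$.

\begin{lemma}\label{smooth}
Let $\varphi$ be bounded and Lipschitz, $u\in U$ and $\varepsilon>0$. There is $\Psi\in C_b^\infty([0,T]\times\R^L;\R^D)$ such that
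\[
\partial_h\Psi\ge\mathcal G^u\Psi,\qquad G_h^u\varphi\le\Psi(h,\cdot)\le G_h^u\varphi+\varepsilon\one .
\]
\end{lemma}

\section{Dynamic programming for recursive utilities}\label{s3}

We first explain the form of the equation. The inequality $w(\tau,x,y)\le0$ says that one strategy can keep all the promises $y_1,\dots,y_D$, up to an arbitrarily small error. When the state moves from $x$ to $x+e$, the controller revises the promises by an amount $\eta(e)$ that depends only on what has been seen. Adding the least constant that keeps them attainable gives
\begin{equation}\label{sel}
\varphi(x+e)=y+\eta(e)+w(\tau,x+e,y+\eta(e))\,\one .
\end{equation}
The equation will say that $\partial_\tau w$ is the infimum over $(u,\eta)$ of $\pi\cdot\mathcal G^u\varphi(x)$, where $\pi=-\nabla_yw$.

To make this precise, let $E_n$ be the set of $\eta\in C^2(\R^L;\R^D)$ with $\eta(0)=0$ for which $|\eta|$, $|\nabla\eta|$, $|\nabla^2\eta|$ and the Lipschitz constant of $\nabla^2\eta$ are at most $n$. It is compact in $C^2_{\rm loc}$. Let $E_\infty=\bigcup_nE_n$. Write $q=\nabla\eta(0)\in\R^{D\times L}$, $q_i=\nabla\eta_i(0)$ and $R_i=\nabla^2\eta_i(0)$.

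Let $v$ and $\psi$ be functions of $(\tau,x,y)$, with $\psi$ smooth. At a given point, let $\pi$ be the Euclidean projection of $-\nabla_y\psi$ onto $\Delta$, and set
\begin{align*}
r_i&=y_i+v(\tau,x,y),&
p_i&=\nabla_x\psi+q_i-\sum_k\pi_kq_k,\\
r_{ij}&=y_j+\eta_j(\gamma_i^j)+v\big(\tau,x+\gamma_i^j,y+\eta(\gamma_i^j)\big),&
P_i&=\binom Iq^{\!\top}\nabla^2_{(x,y)}\psi\binom Iq+R_i-\sum_k\pi_kR_k,
\end{align*}
where $\gamma^j_i=\gamma^j_i(x,u)$. We call $(x+\gamma_i^j,y+\eta(\gamma_i^j))$ the \emph{landing points}. If $-\nabla_y\psi\in\Delta$, then $p_i$ and $P_i$ are the derivatives at $e=0$ of $\eta_i(e)+\psi(\tau,x+e,y+\eta(e))$, in agreement with \eqref{sel}. For $1\le n\le\infty$, define the Hamiltonian
\[
\mathcal H_n[\psi,v]=\inf_{u\in U,\ \eta\in E_n}\ \sum_i\pi_i\,\mathbb G_i\big(x,u,r_i,p_i,P_i,(r_{ij})_{j\ne i}\big).
\]
For finite $n$ we consider the equation
\begin{equation}\label{hjbn}
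\partial_\tau v=\mathcal H_n[v,v]-n\dist(-\nabla_yv,\Delta),\qquad v(0,\cdot)=\bar g .
\end{equation}
Its limiting form is the inequality
\begin{equation}\label{hjb}
-\nabla_yv\in\Delta,\qquad \partial_\tau v\le\mathcal H_\infty[v,v],\qquad v(0,\cdot)\le\bar g .
\end{equation}

Let $\mathcal V$ be the class of functions $v$ on $[0,T)\times\R^L\times\R^D$ such that $v+\min_iy_i$ is bounded. It contains $w$. A (viscosity) \emph{subsolution} of \eqref{hjbn} is an upper semicontinuous $v\in\mathcal V$ with $v(0,\cdot)\le\bar g$ such that
\[
\partial_\tau\psi\le\mathcal H_n[\psi,v]-n\dist(-\nabla_y\psi,\Delta)
\]
at every local maximum of $v-\psi$ with $\tau>0$ and $\psi$ smooth. Supersolutions of \eqref{hjbn} and subsolutions of \eqref{hjb} are defined in the same way. A function is a subsolution of \eqref{hjb} exactly when it is a subsolution of \eqref{hjbn} for every $n$.

For finite $n$, the expression minimized in $\mathcal H_n$ is continuous in all its arguments and nondecreasing in the values of $v$ at the landing points. It is minimized over a compact set. Hence test functions may be replaced by closed parabolic semijets, and subsolutions are stable under upper relaxed limits, as in \cite{CIL}.

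\begin{remark}
The matrices $R_i$ contribute $\frac12\sum_i\pi_i\tr[(a_i-\bar a)R_i]$, where $\bar a=\sum_k\pi_ka_k$. Thus $\mathcal H_\infty=-\infty$ as soon as some action gives different diffusion matrices to two regimes charged by $\pi$. This is how the equation sees the quadratic variation. For finite $n$ the same term is bounded.
\end{remark}

\begin{lemma}\label{comp}
Let $n<\infty$. Every subsolution of \eqref{hjbn} is at most every supersolution. The equation has a unique continuous solution $w_n\in\mathcal V$.
\end{lemma}

\begin{proof}
Let $v_1$ be a subsolution and $v_2$ a supersolution, and suppose that $v_1>v_2$ somewhere. Write $\zeta=(x,y)$ and $\rho(\zeta,\zeta')=|\zeta-\zeta'|^2/(2\delta)+\varepsilon|\zeta|^2$. Note that $v_1(\tau,\zeta)-v_2(\tau,\zeta')\le K+|y-y'|$. Fix a small $\beta>0$. For small $\varepsilon$ and all $\delta$, the function
\[
e^{-K_1\tau}\big[v_1(\tau,\zeta)-v_2(\tau,\zeta')-\rho(\zeta,\zeta')\big]-\frac\beta{T-\tau}
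\]
attains a maximum $M_{\delta,\varepsilon}\ge M_0>0$, at a point which we denote by $(\tau,\zeta,\zeta')$. We let $\varepsilon\to0$ first and then $\delta\to0$. By the usual argument, $\varepsilon|\zeta|^2\to0$ in the first limit and $|\zeta-\zeta'|^2/\delta\to0$ in the iterated limit. As $\bar g$ is Lipschitz, $\tau>0$ for small $\delta$. Put
\begin{equation}\label{m}
m(s)=e^{K_1s}\big(M_{\delta,\varepsilon}+\beta/(T-s)\big),\qquad\text{so that}\quad m\ge M_0,\quad m'\ge K_1m .
\end{equation}
Then $v_1-v_2\le m+\rho$ everywhere, with equality at the maximum point.

We apply the parabolic theorem of sums \cite[Theorem 8.3]{CIL}. Its hypothesis on time derivatives holds because $\mathcal H_n$ is bounded on bounded sets of jets. We obtain closed semijets
\[
\Big(c_1,\tfrac{\zeta-\zeta'}\delta+2\varepsilon\zeta,X_1+2\varepsilon I\Big)\ \text{of }v_1,\qquad
\Big(c_2,\tfrac{\zeta-\zeta'}\delta,X_2\Big)\ \text{of }v_2,
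\]
with $c_1-c_2=m'(\tau)$, $\|X_k\|\le3/\delta$ and $X_1[\xi]-X_2[\xi']\le3|\xi-\xi'|^2/\delta$.

For fixed $n$ and $\delta$, deleting $2\varepsilon\zeta$ and $2\varepsilon I$ changes the right-hand side of \eqref{hjbn} by $O(\varepsilon+\varepsilon|\zeta|)$, which tends to zero. After this deletion the two inequalities have the same distance term. For each $(u,\eta)$ they also have the same $\pi$ and $p_i$, with $|p_i|\le|\zeta-\zeta'|/\delta+2n$. Take for $\xi$ and $\xi'$ the columns of $\binom Iq\sigma_i(x,u)$ and $\binom Iq\sigma_i(x',u)$. We find that the terms containing $b_i$ and $\sigma_i$, and the explicit dependence of $F_i$ on $x$, contribute at most $K_n(|\zeta-\zeta'|+|\zeta-\zeta'|^2/\delta)=o(1)$ to the difference.

The two values of $r_i$ differ by $m(\tau)+o(1)$. Corresponding landing points are at distance at most $K_n|\zeta-\zeta'|$, and the first has norm at most $|\zeta|+K_n$. So $v_1-v_2\le m+\rho$ shows that the first value of $r_{ij}$ exceeds the second by at most $m(\tau)+o(1)$. These estimates are uniform in $(u,\eta)$. By \eqref{mon}, $m'(\tau)\le K_0m(\tau)+o(1)$, contradicting \eqref{m}.

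For existence, let $\bar g_\varepsilon$ be a mollification of $\bar g$. Since $|F_i|\le K(1+|z|)$, the functions $\bar g_\varepsilon\pm(K\varepsilon+K_{n,\varepsilon}\tau)$ are a supersolution and a subsolution when the constants are large. The supremum $v$ of all subsolutions lies between them. We apply Perron's method \cite[Section 4]{CIL}; see \cite{AT} for nonlocal terms. The upper envelope $v^*$ is a subsolution by stability. Suppose that the lower envelope $v_*$ violated the supersolution inequality for a test function $\psi$, which we may take to touch strictly. Raise $\psi$ by a small constant and replace $v^*$ by $\max(v^*,\psi)$ near that point. This can only increase the values at landing points, so it gives a larger subsolution, which is impossible. The barriers give the initial condition, and comparison gives $v^*\le v_*$.
\end{proof}

We next relate subsolutions to the operators $G_h^u$. Call a function $v\in\mathcal V$ with property \eqref{M} \emph{invariant} if
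\begin{equation}\label{inv}
v(\tau,x,\varphi(x))\le0\ \text{ for all }x\quad\Longrightarrow\quad v(\tau+h,x,G_h^u\varphi(x))\le0\ \text{ for all }x,
\end{equation}
whenever $\varphi$ is bounded and Lipschitz, $u\in U$ and $0\le\tau<\tau+h<T$.

\begin{lemma}\label{A}
If $v$ is invariant and $v^*(0,\cdot)\le\bar g$, then $v^*$ is a subsolution of \eqref{hjb}.
\end{lemma}

\begin{proof}
Let $v^*-\psi$ have a local maximum equal to zero at $(\tau,x,y)$, with $\tau>0$. Since $v^*$ satisfies \eqref{M}, we have $\pi=-\nabla_y\psi\in\Delta$. Fix $u\in U$, $\eta\in E_n$ and $\varepsilon>0$. On the strip $|y'-y|\le n+1$, the function $v^*$ is bounded and upper semicontinuous. We can therefore modify $\psi$ away from $(\tau,x,y)$ so that it has bounded derivatives, $\psi\ge v^*$ on the strip, and $\psi\le v^*+\varepsilon$ at the landing points. Define
\[
\varphi_{s,\tilde x,\tilde y}(x')=\tilde y+\eta(x'-\tilde x)+\psi\big(s,x',\tilde y+\eta(x'-\tilde x)\big)\one,\qquad
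\Gamma=\mathcal G^u\varphi_{\tau,x,y}(x)\in\R^D .
\]
By \eqref{M}, $v(s,x',\varphi_{s,\tilde x,\tilde y}(x'))\le0$ for all $x'$ when $|\tilde y-y|\le1$.

Choose $(\tau_k,x_k,y_k)\to(\tau,x,y)$ and $h_k\downarrow0$ with $(\psi-v)(\tau_k,x_k,y_k)=o(h_k)$. Let $\varphi^k=\varphi_{\tau_k-h_k,\,x_k,\,y_k-h_k\Gamma}$. Then $\mathcal G^u\varphi^k(x_k)\to\Gamma$, so (P4) and Taylor's formula give
\[
G^u_{h_k}\varphi^k(x_k)=y_k+\big[\psi(\tau_k,x_k,y_k)+h_k(\pi\cdot\Gamma-\partial_\tau\psi)\big]\one+o(h_k).
\]
By \eqref{inv} and \eqref{M},
\[
v(\tau_k,x_k,y_k)\le\psi(\tau_k,x_k,y_k)+h_k(\pi\cdot\Gamma-\partial_\tau\psi)+o(h_k).
\]
Hence $\partial_\tau\psi\le\pi\cdot\Gamma$. The number $\pi\cdot\Gamma$ exceeds the expression minimized in $\mathcal H_\infty[\psi,v^*]$ by at most $K\varepsilon$. As $u$, $\eta$ and $\varepsilon$ are arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{B}
Let $v$ be a subsolution of \eqref{hjb} with $v(0,\cdot)=\bar g$. Then $v$ satisfies \eqref{M}, and \eqref{inv} holds for all bounded Borel $\varphi$.
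\end{lemma}

\begin{proof}
Locally in $\tau>0$, the constraint $-\nabla_yv\in\Delta$ passes to the sup-convolutions of $v$, which are locally Lipschitz. Integrating along segments and passing to the limit gives \eqref{M}.

\emph{Step 1: Lipschitz $\varphi$.} Suppose that $v(\tau_0,x,\varphi(x))\le0$ for all $x$. Take $\Psi$ from Lemma \ref{smooth}, with time shifted so that it starts at $\tau_0$. By \eqref{M} and the bounds in that lemma, it suffices to show that $v(\tau,x,\Psi(\tau,x))\le0$ for $\tau\in[\tau_0,T)$. This holds at $\tau_0$. Suppose that it fails somewhere. Put $\langle x\rangle=(1+|x|^2)^{1/2}$. For a small fixed $\beta>0$ and small $\delta,\varepsilon$, the function
\[
e^{-K_1\tau}\Big[v(\tau,x,y)-\frac{|y-\Psi(\tau,x)|^2}{2\delta}-\varepsilon\langle x\rangle\Big]-\frac\beta{T-\tau}
\]
attains a maximum $M_{\delta,\varepsilon}\ge M_0>0$, at a point $(\tau,x,y)$. By \eqref{M}, the bracket is at most $\delta/2$ at time $\tau_0$. So $\tau>\tau_0$ for small $\delta$. As before, $\varepsilon\langle x\rangle\to0$ when $\varepsilon\to0$.

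With $m$ as in \eqref{m}, the function $\psi=|y-\Psi|^2/(2\delta)+\varepsilon\langle x\rangle+m(\tau)$ touches $v$ from above at this point, and $\psi\ge v$ globally for times at least $\tau_0$. Therefore $\pi=(\Psi-y)/\delta\in\Delta$. In particular $|y-\Psi|\le\delta$, and $\partial_\tau\psi=m'+\pi\cdot\partial_\tau\Psi$.

Choose the given action $u$ and $\eta(e)=\Psi(\tau,x+e)-\Psi(\tau,x)$, which belongs to $E_\infty$. The function $e\mapsto\psi(\tau,x+e,y+\eta(e))$ equals $\varepsilon\langle x+e\rangle$ plus a constant. Consequently, as $\varepsilon\to0$ and then $\delta\to0$,
\begin{gather*}
p_i=\nabla\Psi_i+o(1),\qquad P_i=\nabla^2\Psi_i+o(1),\\
r_i=\Psi_i(\tau,x)+m+o(1),\qquad r_{ij}\le\Psi_j(\tau,x+\gamma_i^j)+m+o(1).
\end{gather*}
The subsolution inequality and \eqref{mon} give
\[
m'+\pi\cdot\partial_\tau\Psi\le\pi\cdot\mathcal G^u\Psi+K_0m+o(1).
\]
This contradicts $\partial_\tau\Psi\ge\mathcal G^u\Psi$ and \eqref{m}.

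\emph{Step 2: Borel $\varphi$.} Fix $x,u,h$, and let $\mu$ be the sum over $i$ of the laws of $x(h)$ under $\PP_i$. By Lusin's theorem, $\varphi$ is continuous on a compact set $C$ with $\mu(\R^L\setminus C)<\varepsilon$. Choose a Lipschitz $\varphi'$, bounded independently of $\varepsilon$, with $\varphi\le\varphi'\le\varphi+\varepsilon\one$ on $C$. The function $x'\mapsto v(\tau,x',\varphi'(x'))^+$ is bounded, upper semicontinuous and zero on $C$. By Dini's theorem it has a Lipschitz majorant $\chi$, with the same bound, such that $\chi\le\varepsilon$ on $C$. Step 1 applies to $\varphi'+\chi\one$. By (P1), $G_h^u(\varphi'+\chi\one)(x)\to G_h^u\varphi(x)$ as $\varepsilon\to0$. Since $v$ is Lipschitz in $y$, \eqref{inv} follows.
\end{proof}

The cost of a fixed strategy need not be continuous in the starting point. We therefore introduce
\[
w^\circ(\tau,x,y)=\inf_\nu\ \inf_{\delta>0}\ \sup_{|x'-x|<\delta}\ \max_i\big(J_i(\tau,x',\nu)-y_i\big)\ \ge\ w(\tau,x,y).
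\]

\begin{lemma}\label{C}
The function $w^\circ$ is invariant, and $|w^\circ(\tau,\cdot)-\bar g|\le K\sqrt\tau$.
\end{lemma}

\begin{proof}
Property \eqref{M} is clear, and the estimate follows from (P2). Suppose that $w^\circ(\tau,x',\varphi(x'))\le0$ for all $x'$, and let $\varepsilon>0$. Each point has a neighbourhood on which a single strategy satisfies $J(\tau,\cdot,\nu)\le\varphi+\varepsilon\one$. Finitely many of these neighbourhoods cover the closed ball $B_R$.

Use the action $u$ on $(0,h]$. Then follow the strategy of the first neighbourhood containing $x(h)$, or any fixed strategy if there is none. This is a strategy, since finitely many grids are involved. By (P3), its cost vector is $G_h^u\varphi'$, where $|\varphi_i'|\le M$ and $\varphi'\le\varphi+\varepsilon\one$ on $B_R$. By (P1), each component exceeds that of $G_h^u\varphi$ by at most
\[
K\varepsilon+K\max_i\PP_i(|x(h)|>R)^{1/2}.
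\]
This is small, locally uniformly in the starting point, when $\varepsilon$ is small and $R$ is large. Since $G_h^u\varphi$ is continuous, \eqref{inv} follows.
\end{proof}

We now state the main result.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A2)}.
\begin{enumerate}
\item[{\rm(i)}] The function $w$ is upper semicontinuous and equals $w^\circ$. It is the largest subsolution of \eqref{hjb}.
\item[{\rm(ii)}] The unique solutions $w_n$ of \eqref{hjbn} decrease pointwise to $w$. Consequently
\[
V(\tau,x,\pi)=\lim_{n\to\infty}\ \inf_{y\in\R^D}\{\pi\cdot y+w_n(\tau,x,y)\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $v$ be a subsolution of \eqref{hjb}. Raising $v(0,\cdot)$ to $\bar g$ keeps it a subsolution, so Lemma \ref{B} applies. Take a sampled strategy. Let $J^k(x_0,\dots,x_k)\in\R^D$ be the cost vector of its continuation at time $t_k$, given these observations. Then $J^N=g(x_N)$ and, by (P3),
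\[
J^k(x_0,\dots,x_k)=G^{u_k}_{t_{k+1}-t_k}\big[J^{k+1}(x_0,\dots,x_k,\cdot)\big](x_k),\qquad u_k=\nu_k(x_0,\dots,x_k).
\]
We have $v(0,x_N,g(x_N))=0$. By Lemma \ref{B} and backward induction, $v(\tau-t_k,x_k,J^k)\le0$ for every $k$ and all observations. Taking $k=0$ and using \eqref{M}, we get $v(\tau,x,y)\le\max_i(J_i-y_i)$. By Lemma \ref{samp}, $v\le w$.

By Lemmas \ref{A} and \ref{C}, $(w^\circ)^*$ is a subsolution of \eqref{hjb}. Hence $w\le w^\circ\le(w^\circ)^*\le w$, which proves (i).

(ii) The right-hand side of \eqref{hjbn} decreases with $n$. So $w_{n+1}$ and $w$ are subsolutions of the $n$-th equation, and Lemma \ref{comp} gives $w\le w_{n+1}\le w_n$. The function $\inf_nw_n$ is the upper relaxed limit of the $w_n$. It is therefore a subsolution of \eqref{hjbn} for every $n$, that is, of \eqref{hjb}. By (i), it is at most $w$. The formula for $V$ follows from \eqref{leg} by exchanging infima.
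\end{proof}

\begin{corollary}
Suppose in addition that {\rm(a)} $b,\sigma,\gamma^j$ do not depend on $x$, or {\rm(b)} $L=1$ and $\inf a_i>0$ for every $i$. Then $w$ is continuous, and $w_n\to w$ locally uniformly.
\end{corollary}

\begin{proof}
By (P2) and \eqref{M}, $w$ is uniformly continuous in $(\tau,y)$. By Dini's theorem it suffices to prove continuity in $x$. In case (a), translating a strategy shows that $w$ is Lipschitz in $x$.

In case (b), let $s=|x-x'|\le1$ and $w(\tau,x',y)=0$. We show that $w(\tau,x,y)\le K\sqrt s$. If $\tau\le s$, this follows from (P2). Otherwise, since $w=w^\circ$, some $\nu$ satisfies $J(\tau,\cdot,\nu)\le y+\sqrt s\,\one$ on an open interval around $x'$. Starting from $x$, use a constant action until the state is seen in that interval on a fine grid of $[0,s]$, and then follow $\nu$. By a time change and the reflection principle, the state hits $x'$ before time $s$, and before any switch, with probability at least $1-K\sqrt s$. The claim follows from (P2) and (P3) once the grid is fine enough.
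\end{proof}

\begin{example}\label{disc}
In general the value is discontinuous. Let $L=1$, $S=U=\{1,2\}$, $\lambda_{12}=\lambda_{21}$, $\sigma=\gamma^j=g=0$, and
\[
b_1=0,\qquad b_2(x)=\min(x^+,1),\qquad f_i=1_{\{u\ne i\}},\qquad\pi=(\tfrac12,\tfrac12).
\]
If $x\le0$, the state is constant, every strategy is deterministic, and $V(\tau,x,\pi)=\tau/2$. If $x>0$, use the action $2$ exactly when the state moved during the previous step. The cost tends to zero with the mesh, so $V(\tau,x,\pi)=0$.
\end{example}

\section{The value of observing the regime}\label{s4}

Let $\mathcal P$ be a partition of $S$, and let $c(i)$ be the cell containing $i$. A \emph{$\mathcal P$-strategy} is defined like a strategy, but may also use the past of $c(\alpha)$. Let $w^{\mathcal P}\le w$ and $V^{\mathcal P}\le V$ be the corresponding functions. Lemma \ref{samp} holds for $\mathcal P$-strategies, with the same proof. We ask when this extra observation is worthless.

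Define the information rate
\begin{equation}\label{I}
I_{ij}(x,u)=\sup_{p,P}\Big\{H_i(x,u,p,P)-H_j(x,u,p,P)-\tfrac12(a_i+a_j)(x,u)[p]\Big\}\in[0,\infty],
\end{equation}
where $P$ ranges over symmetric matrices. It is finite exactly when $a_i=a_j$ and $b_j-b_i=\sigma_i\vartheta$ for some $\vartheta$. In that case it equals $|\vartheta|^2/4$ for the solution of least norm. Let $x^i$ solve \eqref{sde} with the regime frozen at $i$. We call the pair $(i,j)$ \emph{separable} if
\begin{equation}\label{sep}
\inf_{u(\cdot)}\E\exp\Big(-\int_0^\varepsilon I_{ij}(x^i(t),u(t))\,\dd t\Big)=0
\quad\text{for every starting point and every }\varepsilon>0 .
\end{equation}
The infimum is over controls adapted to $W$. Thus \eqref{sep} concerns a fully observed diffusion without switching, and it does not involve the cost.

\begin{lemma}\label{test}
Let $(i,j)$ be separable, and let $R,\varepsilon,\theta>0$. There are a strategy on $[0,\varepsilon]$ and a Borel function of the observed path, with values in $\{i,j\}$, with the following property. If $|x(0)|\le R$ and the regime is frozen at $k\in\{i,j\}$, the function equals $k$ with probability at least $1-\theta$.
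\end{lemma}

\begin{proof}
Let $I^l$ be the supremum \eqref{I} restricted to $|p|,|P|\le l$. It is bounded and continuous, and it increases to $I_{ij}$. Consider the problem in \eqref{sep} with $I^l$ in place of $I_{ij}$. Restrict the controls to be constant on the $l$-th dyadic grid, with values among the first $l$ points of a dense sequence in $U$. By discrete-time dynamic programming, its value is continuous in the starting point and is attained by a Markov feedback. Since these step controls are dense, the values decrease to zero as $l\to\infty$. By Dini's theorem they do so uniformly on $B_R$. Hence, given $A>0$, there are $l$ and a strategy such that
\[
\PP\Big(\int_0^\varepsilon I^l(x^i,u)\,\dd t>3A\Big)\ge1-\theta/2\qquad\text{whenever }|x(0)|\le R .
\]

Use this strategy, and refine its grid into steps of length $h$. On each step let $(p,P)$ be a Borel maximizer for $I^l$, evaluated at the initial state and the action of that step. Denote increments by $\delta x$ and $\delta W$, evaluate all coefficients at the same point, and put
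\[
\Theta=\sum\Big\{p\cdot\delta x+\tfrac12P[\delta x]-h\big(H_j(x,u,p,P)+\tfrac12a_j[p]\big)\Big\}.
\]
In regime $k$, the difference
\[
p\cdot\delta x+\tfrac12P[\delta x]-hH_k-p\cdot\sigma_k\,\delta W
\]
has conditional mean $O(h^{3/2})$ and conditional variance $O(h^2)$. So, up to errors that tend to zero in $L^2$ uniformly in the starting point,
\[
\Theta=\begin{cases}
\sum\big(p\cdot\sigma_j\,\delta W-\frac h2a_j[p]\big)&\text{in regime }j,\\[1mm]
\int_0^\varepsilon I^l\,\dd t+\sum\big(p\cdot\sigma_i\,\delta W+\frac h2a_i[p]\big)&\text{in regime }i.
\end{cases}
\]
The exponential of the first sum has mean one, and so does the exponential of minus the second sum. Thus the first sum exceeds $A$ with probability at most $e^{-A}$, and the second is below $-A$ with probability at most $e^{-A}$. Decide $i$ exactly when $\Theta>3A/2$. It remains to take $A$ large and then $h$ small.
\end{proof}

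\begin{lemma}\label{split}
Suppose that $(i,j)$ is separable whenever $c(i)\ne c(j)$. Let $w(\tau,x,y^c)\le0$ for each $c\in\mathcal P$, and put $y_i=y_i^{c(i)}$. Then $w(\tau,x,y)\le0$.
\end{lemma}

\begin{proof}
The case $\tau=0$ is clear. Let $\tau>0$ and $\theta>0$. Since $w=w^\circ$, there are strategies $\nu^c$ with $J(\tau,\cdot,\nu^c)\le y^c+\theta\one$ near $x$.

On $[0,\varepsilon]$, run in succession the tests of Lemma \ref{test}, with $R=|x|+1$, for all pairs of regimes in different cells. Select a cell containing a regime that has won all its tests, or an arbitrary cell if there is none. At most one cell can qualify. Then follow the strategy $\nu^c$ of the selected cell.

Under $\PP_i$, with probability at least $1-K\theta-o(1)$ as $\varepsilon\to0$, no switch occurs on $[0,\varepsilon]$, the state stays near $x$, and $i$ wins all its tests. On this event $Y(\varepsilon)\le y_i+\theta$. By (P2), the cost for the horizon $\tau+\varepsilon$ is at most $y_i+K\theta+o(1)$, and the same holds for the horizon $\tau$. Let $\varepsilon\to0$ and then $\theta\to0$.
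\end{proof}

\begin{theorem}\label{free}
Let $U,b,\sigma,\gamma^j$ satisfy {\rm(A1)}, and let $\mathcal P$ be a partition of $S$. The following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] The pair $(i,j)$ is separable whenever $c(i)\ne c(j)$.
\item[{\rm(b)}] $w=w^{\mathcal P}$, and hence $V=V^{\mathcal P}$, for all $f$ and $g$ satisfying {\rm(A1)--(A2)}.
\item[{\rm(c)}] $V=V^{\mathcal P}$ whenever $g=0$ and $f$ is a continuous function of the action and the regime only.
\end{enumerate}
If all pairs of distinct regimes are separable, then for all $f,g$ as in {\rm(b)} we have $V(\tau,x,\pi)=\sum_i\pi_iV_i^{\rm full}(\tau,x)$. Here $V_i^{\rm full}$ is the infimum of the cost under $\PP_i$ over all predictable controls.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Take a sampled $\mathcal P$-strategy. Fix the observations before $t_k$ and the state $x_k$. Let $J^k_i$ be the cost of the continuation when $\alpha(t_k)=i$. We show by backward induction that $w(\tau-t_k,x_k,J^k)\le0$. This holds for $k=N$.

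If the cell $c$ is observed at $t_k$, the strategy chooses an action $u^c$. The vector $J^{k+1}$ is then a Borel function $\varphi^c$ of $x_{k+1}$. Put $y^c=G^{u^c}_{t_{k+1}-t_k}\varphi^c(x_k)$. By Theorem \ref{main} and Lemma \ref{B}, $w(\tau-t_k,x_k,y^c)\le0$. Since $J_i^k=y_i^{c(i)}$, Lemma \ref{split} completes the induction. By \eqref{M} and Lemma \ref{samp}, $w\le w^{\mathcal P}$.

(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). Suppose that $c(i)\ne c(j)$ and $(i,j)$ is not separable. Then there are a starting point $x$, a horizon $\varepsilon<T$ and constants $A,\theta>0$ such that
\[
\PP\Big(\int_0^\varepsilon I_{ij}(x^i,u)\,\dd t\le A\Big)\ge\theta\qquad\text{for every control.}
\]
Fix a strategy, and let $\mu_k$ be the law of its path on $[0,\varepsilon]$ with the regime frozen at $k$. We first bound the overlap of $\mu_i$ and $\mu_j$ from below. Let
\[
\varsigma=\varepsilon\wedge\inf\Big\{t:\int_0^tI_{ij}(x^i,u)\,\dd s>A\Big\}.
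\]
For almost every time before $\varsigma$ we have $a_i=a_j$ and $b_j-b_i=\sigma_i\vartheta$, with $\int_0^\varsigma|\vartheta|^2\dd t\le4A$. Let $\mathcal E$ be the stochastic exponential of $\int_0^\varsigma\vartheta\,\dd W$. Then $\E\,\mathcal E=1$ and $\E\,\mathcal E^{-1}\le e^{4A}$. Follow $x^i$ until $\varsigma$, and continue with the coefficients of regime $j$. Under $\mathcal E\cdot\PP$ this process solves the martingale problem of the strategy in regime $j$. That problem is well posed, step by step, so the process has law $\mu_j$. By the Cauchy--Schwarz inequality, for every Borel set $B$ of paths,
\[
\PP(x^i\in B,\ \varsigma=\varepsilon)\le e^{2A}\mu_j(B)^{1/2}.
\]
Thus either $\mu_i(B^{\mathsf c})\ge\theta/2$ or $\mu_j(B)\ge\theta':=e^{-4A}\theta^2/4$. It follows that the measure $\mu_i\wedge\mu_j$ has mass at least $\theta'$.

Now take $u_1\ne u_2$ in $U$. Let $f_k=\dist(u,u_1)$ for $k\in c(i)$, and $f_k=\dist(u,u_2)$ otherwise. Following the observed cell on a fine grid shows that $V^{\mathcal P}=0$. On the other hand, the control of a strategy is the same function of the path under $\mu_i$ and $\mu_j$, and $f_i+f_j\ge\dist(u_1,u_2)$. Restricting to the event that no switch occurs, we obtain
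\[
J_i(\varepsilon,x,\nu)+J_j(\varepsilon,x,\nu)\ge e^{-K\varepsilon}\theta'\varepsilon\dist(u_1,u_2)
\]
for every strategy. This contradicts (c).

Finally, suppose that all pairs are separable. Put $\bar V_i=\inf_\nu J_i$, which is upper semicontinuous by \eqref{leg}. Lemma \ref{split} gives $w(\tau,x,\bar V(\tau,x))\le0$, so $V=\pi\cdot\bar V$. Lemma \ref{B} then gives $\bar V(\tau+h,\cdot)\le G_h^u\bar V(\tau,\cdot)$ for every $u$. By backward induction and comparison, $\bar V_i$ is at most the cost of any predictable step control with finitely many values. These controls are dense, so $\bar V_i=V_i^{\rm full}$ by (P1).
\end{proof}

\begin{remark}
The pair $(i,j)$ is separable if $\sup_uI_{ij}(x,u)=\infty$ for every $x$. Indeed, $I_{ij}$ is lower semicontinuous. So, on a compact set, a feedback on a fine grid keeps it above any given level with high probability. When $b$ and $\sigma$ do not depend on $x$, this condition is also necessary. In that case $\sup_uI_{ij}<\infty$ is an equivalence relation, and its classes form the finest partition whose observation is worthless for all costs.
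\end{remark}

\begin{example}
Let $L=d=1$, $S=\{1,2\}$, $U=\{0,1\}$, $\gamma^j=g=0$, and
\[
b_i=u\beta_i,\qquad\sigma_i=(1+u^2s_i^2)^{1/2},\qquad f_i=-u\beta_i,\qquad\beta_1>0>\beta_2 .
\]
With full information it is optimal to invest ($u=1$) in regime $1$ and to stay out ($u=0$) in regime $2$. A controller who stays out learns nothing about the regime. Nevertheless, if $s_1^2\ne s_2^2$, then $I_{12}(x,1)=\infty$ and the hidden regime costs nothing. If $s_1^2=s_2^2$, then $I_{12}$ is bounded. The overlap argument above then shows that $V$ is strictly larger than the full-information value, for every $\tau>0$ and every prior with full support. The value is thus discontinuous in the volatility.
\end{example}

\section{Concluding remarks}\label{s5}

We have characterized the value of a recursive control problem with a hidden regime under (A1)--(A2), without a filter or a reference probability. We have also determined exactly when an observation of the regime is worthless for all costs. The following questions are not answered here.
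\begin{itemize}
\item We give no rate for the convergence $w_n\to w$, and we do not study whether the value is attained in a wider class of controls.
\item As in \cite{ZL}, the BSDE is solved in the full filtration. A recursive utility computed in the filtration of the observation also depends on the timing of information, and would need a different equation.
\item If the hidden factor is a diffusion, the vector of promises becomes a function. Equation \eqref{hjbn} is then infinite-dimensional, and the proof of Lemma \ref{comp} does not apply.
\end{itemize}

\appendix
\section{The Proof of Lemma \ref{smooth}}

Let $\phi(h,x)=G_h^u\varphi(x)$ for $h\in[0,T+1]$. We fix $i$ and omit $u$ from the notation. By (P4), $\phi_i$ is a viscosity supersolution of the scalar equation
\[
\partial_h\phi_i=H_i(x,\nabla\phi_i,\nabla^2\phi_i)+\mathcal N(h,x,\sigma_i^\top\nabla\phi_i).
\]
Here $\mathcal N(h,x,z)$ is $F_i$ with its arguments $r$ and $\kappa$ evaluated on $\phi$. It is Lipschitz in $z$, and uniformly continuous in $(h,x)$ uniformly in $z$. Below, $\omega(\delta)$ denotes quantities that tend to zero with $\delta$.

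\emph{Step 1: inf-convolution.} Put
\[
\phi^\delta(h,x)=\inf_{h',x'}\Big\{\phi_i(h',x')+\frac{|h-h'|^2+|x-x'|^2}{2\delta}\Big\}.
\]
This function is semiconcave, with $|\nabla\phi^\delta|\le K$ and $|\phi^\delta-\phi_i|\le\omega(\delta)$. A minimizer satisfies $|x-x'|\le K\delta$ and $|h-h'|\le K\sqrt\delta$. We consider $h\in[h_\delta,T+\frac12]$, where $h_\delta$ is a multiple of $\sqrt\delta$ large enough that all the minimizers used below have $0<h'<T+1$.

At a point of twice differentiability, let $X=\nabla_x^2\phi^\delta\le I/\delta$. Define a quadratic form by
\[
X'[\xi']=\max_\xi\Big\{X[\xi]-\frac2\delta|\xi-\xi'|^2\Big\}.
\]
The maximizer $\xi$ is linear in $\xi'$. Insert it in
\[
\phi_i(h'+s,x'+\xi')\ge\phi^\delta(h+s,x+\xi)-\frac{|h-h'|^2+|x+\xi-x'-\xi'|^2}{2\delta}.
\]
Expanding, we see that $(\partial_h\phi^\delta,\nabla\phi^\delta,X')$ is a parabolic subjet of $\phi_i$ at $(h',x')$. If $|\tilde x-x|\le\delta$, the definition of $X'$ gives
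\[
\tr(a_i(\tilde x)X)\le\tr(a_i(x')X')+\frac2\delta|\sigma_i(\tilde x)-\sigma_i(x')|^2\le\tr(a_i(x')X')+K\delta .
\]
Hence, for almost every $(h,x)$ and every $(\tilde h,\tilde x)$ within distance $\delta$ of it,
\begin{equation}\label{shake}
\partial_h\phi^\delta\ge H_i(\tilde x,\nabla\phi^\delta,\nabla^2\phi^\delta)+\mathcal N\big(\tilde h,\tilde x,\sigma_i(\tilde x)^\top\nabla\phi^\delta\big)-\omega(\delta),
\end{equation}
where the derivatives are taken at $(h,x)$.

\emph{Step 2: exponential mollification.} Ordinary mollification would require $\mathcal N$ to be convex in $z$. Instead, let $\rho_\delta$ be a space-time mollifier supported in the ball of radius $\delta$, and put
\[
\Psi_i^0=-\delta\log\big(e^{-\phi^\delta/\delta}*\rho_\delta\big).
\]
Then $\Psi_i^0\in C_b^\infty$ and $|\Psi_i^0-\phi_i|\le\omega(\delta)$. At a fixed point $(h,x)$, let an overline denote the average over the points $(h,x)-e$, with weight proportional to $\rho_\delta(e)\exp(-\phi^\delta((h,x)-e)/\delta)$. The function $e^{-\phi^\delta/\delta}$ is semiconvex, so its distributional Hessian dominates its pointwise Hessian. Differentiating, we obtain
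\[
\partial_h\Psi_i^0=\overline{\partial_h\phi^\delta},\qquad
\nabla\Psi_i^0=\overline{\nabla\phi^\delta},\qquad
\nabla^2\Psi_i^0\le\overline{\nabla^2\phi^\delta}-\frac1\delta\operatorname{Cov}(\nabla\phi^\delta),
\]
where the covariance refers to the same average.

Let $z=\sigma_i(x)^\top\nabla\phi^\delta$ and $s^2=\overline{|z-\bar z|^2}$. Average \eqref{shake}, with the coefficients evaluated at the fixed point $(h,x)$. This gives
\[
\partial_h\Psi_i^0\ge H_i(x,\nabla\Psi_i^0,\nabla^2\Psi_i^0)+\mathcal N(h,x,\bar z)+\frac{s^2}{2\delta}-Ks-\omega(\delta).
\]
Now $s^2/(2\delta)-Ks\ge-K^2\delta/2$. Carry this out for every $i$. Since $\Psi^0$ is uniformly close to $\phi$, we may replace $\phi$ by $\Psi^0$ in the arguments $r$ and $\kappa$. We obtain $\partial_h\Psi^0\ge\mathcal G^u\Psi^0-\omega(\delta)\one$.

\emph{Step 3: conclusion.} Set
\[
\Psi(h,x)=\Psi^0(h+h_\delta,x)+\omega_1(\delta)e^{K_1h}\one .
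\]
Here $\omega_1(\delta)\to0$ is chosen to dominate both the last error and $\sup|\Psi^0(\cdot+h_\delta,\cdot)-\phi|$. By \eqref{mon}, $\partial_h\Psi\ge\mathcal G^u\Psi$. For small $\delta$ we also have $\phi\le\Psi\le\phi+\varepsilon\one$ on $[0,T]\times\R^L$. \hfill$\Box$

\begin{thebibliography}{99}
\small
\bibitem{AT} O. Alvarez and A. Tourin, Viscosity solutions of nonlinear integro-differential equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 13 (1996), 293--317.
\bibitem{BCFP} E. Bandini, A. Cosso, M. Fuhrman and H. Pham, Randomized filtering and Bellman equation in Wasserstein space for partial observation control problem. \emph{Stochastic Process. Appl.}, 129 (2019), 674--711.
\bibitem{BBP} G. Barles, R. Buckdahn and E. Pardoux, Backward stochastic differential equations and integral-partial differential equations. \emph{Stochastics Stochastics Rep.}, 60 (1997), 57--83.
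\bibitem{BT} B. Bouchard and N. Touzi, Weak dynamic programming principle for viscosity solutions. \emph{SIAM J. Control Optim.}, 49 (2011), 948--962.
\bibitem{Cal} A. Calvia, Optimal control of continuous-time Markov chains with noise-free observation. \emph{SIAM J. Control Optim.}, 56 (2018), 2000--2035.
\bibitem{Car} P. Cardaliaguet, Differential games with asymmetric information. \emph{SIAM J. Control Optim.}, 46 (2007), 816--838.
\bibitem{CSTV} P. Cheridito, H. M. Soner, N. Touzi and N. Victoir, Second-order backward stochastic differential equations and fully nonlinear parabolic PDEs. \emph{Comm. Pure Appl. Math.}, 60 (2007), 1081--1110.
\bibitem{CCS} K. Chueh, C. Conley and J. Smoller, Positively invariant regions for systems of nonlinear diffusion equations. \emph{Indiana Univ. Math. J.}, 26 (1977), 373--392.
\bibitem{CE} S. N. Cohen and R. J. Elliott, \emph{Stochastic Calculus and Applications}, 2nd ed. Birkh\"auser, 2015.
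\bibitem{CF} F. Confortola and M. Fuhrman, Partially observed controlled Markov chains and optimal control of the Wonham filter. arXiv:2602.16392.
\bibitem{CKW} A. M. G. Cox, S. K\"allblad and C. Wang, A measure-valued HJB perspective on Bayesian optimal adaptive control. arXiv:2502.12957.
\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27 (1992), 1--67.
\bibitem{CKX} D. Crisan, M. Kouritzin and J. Xiong, Nonlinear filtering with signal dependent observation noise. \emph{Electron. J. Probab.}, 14 (2009), 1863--1883.
\bibitem{DM} B. De Meyer, Repeated games, duality and the central limit theorem. \emph{Math. Oper. Res.}, 21 (1996), 237--251.
\bibitem{DE} D. Duffie and L. G. Epstein, Stochastic differential utility. \emph{Econometrica}, 60 (1992), 353--394.
\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance. \emph{Math. Finance}, 7 (1997), 1--71.
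\bibitem{FPh} A. Fernandes and C. Phelan, A recursive formulation for repeated agency with history dependence. \emph{J. Econom. Theory}, 91 (2000), 223--247.
\bibitem{FP} W. H. Fleming and E. Pardoux, Optimal control for partially observed diffusions. \emph{SIAM J. Control Optim.}, 20 (1982), 261--285.
\bibitem{FPR} M. Fuhrman, H. Pham and S. Rud\`a, Optimal control of McKean--Vlasov systems under partial observation and hidden Markov switching. arXiv:2601.09311.
\bibitem{Hu} M. Hu, Stochastic global maximum principle for optimization with recursive utilities. \emph{Probab. Uncertain. Quant. Risk}, 2 (2017), article 1.
\bibitem{IZ} M. \.I\c{s}eri and J. Zhang, Set-valued Hamilton--Jacobi--Bellman equations. arXiv:2311.05727.
\bibitem{JL} M. Joannides and F. Le Gland, Nonlinear filtering with continuous time perfect observations and noninformative quadratic variation. \emph{Proc. 36th IEEE Conference on Decision and Control}, 1997.
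\bibitem{KMZ} C. Karnam, J. Ma and J. Zhang, Dynamic approaches for some time-inconsistent optimization problems. \emph{Ann. Appl. Probab.}, 27 (2017), 3435--3477.
\bibitem{KLS} V. Krishnamurthy, E. Leoff and J. Sass, Filterbased stochastic volatility in continuous-time hidden Markov models. \emph{Econom. Stat.}, 6 (2018), 1--21.
\bibitem{Kry} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields}, 117 (2000), 1--16.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.
\bibitem{MMT} X. Ma, Q. Meng and S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach. arXiv:2612.33013.
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems. \emph{SIAM J. Control Optim.}, 28 (1990), 966--979.
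\bibitem{QS} M.-C. Quenez and A. Sulem, BSDEs with jumps, optimization and applications to dynamic risk measures. \emph{Stochastic Process. Appl.}, 123 (2013), 3328--3357.
\bibitem{SS} R. D. Smallwood and E. J. Sondik, The optimal control of partially observable Markov processes over a finite horizon. \emph{Oper. Res.}, 21 (1973), 1071--1088.
\bibitem{ST} H. M. Soner and N. Touzi, Dynamic programming for stochastic target problems and geometric flows. \emph{J. Eur. Math. Soc.}, 4 (2002), 201--236.
\bibitem{Won} W. M. Wonham, Some applications of stochastic differential equations to optimal nonlinear filtering. \emph{J. SIAM Control Ser. A}, 2 (1964), 347--369.
\bibitem{ZL} L. Zhang and X. Li, Optimal control of Markov regime-switching stochastic recursive utilities. arXiv:1904.08811.
\end{thebibliography}

\end{document}
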